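\documentclass[11pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\dist}{\mathrm{dist}}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Exponential Speed-Up of the Directed Physarum Model\\ by Non-Uniform Reactivities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The non-uniform directed Physarum dynamics $\dot x = D(q(x)-x)$ is a slime mold model for minimizing $c^Tx$ subject to $Ax=b$ and $x\ge 0$, where $c>0$. The vector $q(x)$ is a minimum energy flow, and the diagonal matrix $D$ holds the reactivities of the edges. Facca, Karrenbauer, Kolev, and Mehlhorn left open how the convergence time depends on $D$. For $D=I$, the time needed to identify an optimal solution is exponential in the input length.

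We show that slowing edges down makes the dynamics exponentially faster. We keep all reactivities in $[0,1]$ and let every edge adapt its own. From a thin uniform initial network, the continuous dynamics then comes within distance $\epsilon$ of an optimal solution in time $O(\log(K/\epsilon))$, and a discrete rule does so in $O(m\log^2(K/\epsilon))$ forward Euler steps. Here $m$ is the number of variables and $\log K$ is linear in the input length. The rule is deterministic and needs no feasible starting point and no non-degeneracy assumption. We also give a program on which every constant matrix $D$, with any step sizes, needs exponentially more steps than the adaptive rule.
\end{abstract}

\section{Introduction}

The slime mold \emph{Physarum polycephalum} forms a network of tubes that thicken when they carry much flow and wither otherwise. In a maze with two food sources, the surviving tubes form a shortest path~\cite{NYT00}. A system of differential equations for this feedback was proposed in~\cite{TKN07}, and its directed variant turned out to solve linear programs~\cite{JZ12,SV-LP}. We ask whether a dynamics of this kind can solve them exactly in polynomially many steps.

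Let $A\in\Z^{n\times m}$ have full row rank, and let $b\in\Z^n\setminus\{0\}$ and $c\in\Z^m_{>0}$. We consider the positive linear program
\begin{equation}\label{LP}
\text{minimize } c^Tx \text{ subject to } Ax=b,\ x\ge 0,
\end{equation}
which we assume to be feasible. We write $F$ for its feasible set, $X^*$ for its set of optimal solutions, and $\opt$ for its value. Distances are taken in the maximum norm. Let $M$ be the largest absolute value of a subdeterminant of $A$, and put
\[ K = 2m\,M\,\norm{b}_1\norm{c}_1 . \]
Then $\log K$ is at most linear in the encoding length of~\eqref{LP}. We call the indices $i\in[m]$ \emph{edges}. A vector $x>0$ of \emph{capacities} determines the minimum energy \emph{flow}
\[ q(x)=\argmin_f\Big\{\sum_i \frac{c_i}{x_i}f_i^2 \;\Big|\; Af=b\Big\}. \]
The \emph{non-uniform directed Physarum dynamics} is
\begin{equation}\label{dynamics}
\dot x = D\,(q(x)-x),
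\end{equation}
where $D=\diag(d)$ and $d_i$ is the \emph{reactivity} of edge $i$. The case $D=I$ is the \emph{uniform} dynamics. The discrete counterpart of~\eqref{dynamics} is a forward Euler step
\begin{equation}\label{step}
x^{k+1}=x^k+D_k\,(q(x^k)-x^k),\qquad D_k \text{ diagonal},\quad 0\le D_k\le I,\quad x^{k+1}>0 .
\end{equation}
We call~\eqref{step} a \emph{Physarum step}. In such a step, each capacity moves towards the flow on its edge and does not overshoot it. The following bounds are known for the uniform dynamics.

\begin{theorem}[\cite{Bon17,BBKKM19}]\label{known}
Start the uniform dynamics at a feasible point $x^0>0$, and let $x^*\in X^*$ and $0<\epsilon<1$.
\begin{enumerate}
\item $c^Tx(t)\le(1+\epsilon)\opt$ for all $t\ge\frac6\epsilon\big(2\ln\frac{c^Tx^0}{\opt}+\ln\max_i\frac{x_i^*}{x_i^0}\big)$.
\item For a suitable $h$, the steps $D_k=hI$ reach $\dist(x^k,X^*)\le\epsilon$ after a number of steps that is polynomial in $K$, $\log(1/\epsilon)$, and $\max_i|\ln x_i^0|$.
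\end{enumerate}
\end{theorem}

Neither bound is polynomial in both $\log K$ and $\log(1/\epsilon)$, and no such bound exists for the uniform dynamics~\cite{SV-Flow,BBKKM19}. The obstacle lies in the trajectory itself, so a more accurate discretization cannot remove it. Facca, Karrenbauer, Kolev, and Mehlhorn~\cite{FKKM19} studied~\eqref{dynamics} for constant $D$. They saw in experiments that a non-uniform $D$ can be considerably faster, and left the dependence of the convergence time on $D$ open.

We show that the obstacle disappears once the edges may lower their reactivities. In continuous time, it suffices that thin edges react slowly.

\begin{theorem}\label{continuous}
Let $0<\kappa\le1$. With $d_i=\sqrt{x_i}/(\sqrt{x_i}+\kappa)$ and $x(0)=\kappa^4\one$, the dynamics~\eqref{dynamics} has a positive solution on $[0,\infty)$, and
\[ \dist(x(t),X^*)\le 8K^5(e^{-t}+\kappa)\quad\text{for all } t\ge0 . \]
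\end{theorem}

With $\kappa=\epsilon/(16K^5)$, the distance is at most $\epsilon$ from time $O(\log(K/\epsilon))$ on. A time bound does not yet give an algorithm. The ratios $q_i/x_i$ can be exponentially large and negative, and then an Euler step must be exponentially short to keep $x$ positive. Our main result overcomes this difficulty.

\begin{theorem}\label{main}
There is an absolute constant $C$ such that the following holds for $0<\epsilon<1$ and $\delta=(\epsilon/K)^C$. Started at $x^0=\delta\one$, the rule of Section~\ref{Rule}, followed by the final stage of Section~\ref{Together}, makes
\[ O\big(m\log^2(K/\epsilon)\big) \]
Physarum steps and ends in a point $x$ with $\dist(x,X^*)\le\epsilon$.
\end{theorem}

If the optimum is unique, its non-zero entries are at least $1/M$. Then $\epsilon=1/(3M)$ reveals its support, and hence the optimum itself, after $O(m\log^2K)$ steps. By scaling, one may equally start at $\one$ and multiply $b$ by $1/\delta$.

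The rule is nearly decentralized. Besides its capacity, an edge updates two numbers, and it observes only its own flow. It has no access to $A$, $b$, $c$, or the potentials. The edges share a single number per step, the minimum of the step lengths that they propose. The same rule also works from an arbitrary starting point, at the price of a factor $1/\epsilon$.

\begin{theorem}\label{anystart}
Let $0<\epsilon<1$, let $x^0>0$ be arbitrary, and put $K_0=K+\max_ix_i^0+1/\min_ix_i^0$. The rule of Section~\ref{Rule} makes $O(m\epsilon^{-1}\log^2(K_0/\epsilon))$ Physarum steps and returns a convex combination $f$ of the flows $q(x^k)$ with $\dist(f,F)\le\epsilon/K$ and $c^Tf\le(1+\epsilon)\opt$.
\end{theorem}

The next theorem shows that the speed-up is exponential, that it needs adaptive reactivities, and that some assumption on the starting point in Theorem~\ref{main} is necessary.

\begin{theorem}\label{lower}
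For every integer $N\ge256$ there are programs~\eqref{LP} with $m\le4$, $c=\one$, and $K=N^{O(1)}$ that have the following properties.
\begin{enumerate}
\item[a)] From any point $\delta\one$ with $0<\delta\le1$, the uniform dynamics stays at distance at least $1/4$ from $X^*$ until time $N-\ln(2/\delta)$. The same holds for the first $N$ Physarum steps of the form $D_k=h_kI$.
\item[b)] Let $D$ be any constant reactivity matrix. From $x^0=\one$, make at most $\sqrt N/16$ Physarum steps of the form $D_k=h_kD$. Then every convex combination of the points $x^k$ and the flows $q(x^k)$ has distance at least $N$ from $F$.
\item[c)] There is a feasible $x^0>0$ such that, after any $N$ Physarum steps, $\dist(x^N,X^*)\ge1/6$ and every convex combination of the flows costs at least $(1+\frac1{6(N+1)})\opt$.
\end{enumerate}
\end{theorem}

Part a) is the known obstacle, stated for our starting point. In part b), the matrix $D$ and the step sizes may be chosen with full knowledge of the program. Part c) shows that the dependence on $\epsilon$ in Theorem~\ref{anystart} is optimal up to logarithmic factors.

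Our main tool is a potential function. Edge $i$ keeps a running sum $\xi_i$ of its flows and a running sum $\sigma_i$ of the numbers $1+\beta-q_i/x_i$, where $\beta$ is a parameter. Its capacity stays close to $\beta\xi_i/\sigma_i$, which amounts to a reactivity proportional to $1/\sigma_i$. Consider
\begin{equation}\label{potential}
\Phi_i=\frac1\beta\ln\xi_i+\ln\sigma_i .
\end{equation}
If $x_i$ were equal to $\beta\xi_i/\sigma_i$, the terms linear in $q_i/x_i$ would cancel in the change of $\Phi_i$. We keep an edge slightly wider than this when its flow is strongly forward, and slightly narrower when its flow is strongly backward. Then $\Phi_i$ grows whenever the edge moves quickly, \emph{in either direction}. So the edge that limits the step length gains a constant amount of potential. Since each $\Phi_i$ can grow only by a logarithmic amount for fixed $\beta$, this bounds the number of steps, however short they are.

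Section~\ref{Background} gives background and discusses earlier work. Section~\ref{Flow} collects facts about $q(x)$, and Section~\ref{Continuous} proves Theorem~\ref{continuous}. Section~\ref{Rule} defines the discrete rule, Section~\ref{Potential} counts its steps, and Section~\ref{Cost} bounds the cost of its output. Section~\ref{Together} proves Theorems~\ref{main} and~\ref{anystart}, and Section~\ref{Examples} proves Theorem~\ref{lower}.

\section{Biological Background and Related Work}\label{Background}

In the model of~\cite{TKN07}, the mold is an electrical network in which edge $i$ has resistance $c_i/x_i$, and the capacities follow $\dot x=|q|-x$. Convergence to a shortest path was proved in~\cite{BMV12}. Edge-dependent rates go back to experiments under uneven illumination~\cite{NIU07}. Karrenbauer, Kolev, and Mehlhorn~\cite{KKM19} allowed the reactivities of this undirected model to depend on state and time, and asked about discretizations of non-uniform dynamics.

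By Poiseuille's law, $\sqrt{x_i}$ is proportional to the cross-section of a tube. For a thin tube, the law of Theorem~\ref{continuous} reads $\frac{d}{dt}\sqrt{x_i}\approx(q_i-x_i)/(2\kappa)$, so the cross-section responds linearly to the excess flow. We do not claim that the organism follows this law.

The directed dynamics was introduced in~\cite{IJNT11} and extended to~\eqref{LP} in~\cite{JZ12}. Discretizations were analyzed for shortest paths in~\cite{BBDKM13}, for transshipment in~\cite{SV-Flow}, and for~\eqref{LP} in~\cite{SV-LP,BBKKM19}. All these step bounds are pseudo-polynomial. Bonifaci~\cite{Bon17} proved the first part of Theorem~\ref{known} and remarked that plain Euler steps might not match it.

Constant non-uniform reactivities are the subject of~\cite{FKKM19}.\footnote{One step in the arXiv version of~\cite{FKKM19} needs a correction. For $V=2c^TD^{-1}x-\sum_i(c_ix_i^*/d_i)\ln x_i$, it is shown there that $\dot V\le\opt-c^Tx$, and $\dot V\le0$ is inferred. This can fail outside $F$. For $A=b=c=D=1$, we have $\dot V=(2-1/x)(1-x)>0$ on $(1/2,1)$. If $y^*$ is an optimal dual solution, then $V-(y^*)^TAD^{-1}x$ has derivative $-(c-A^Ty^*)^Tx-\sum_ic_i(q_i-x_i)^2/x_i\le0$ and can take the place of $V$. Our proofs do not use either function.}
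Its experiments use $D=\diag(c)$. This choice is covered by parts a) and b) of Theorem~\ref{lower}.

Several of our ingredients have relatives elsewhere. Updating a primal and a dual vector along the least squares direction with weights $\xi_i/\sigma_i$ is the idea of primal-dual affine scaling. Monteiro, Adler, and Resende~\cite{MAR90} proved that method polynomial from a feasible, well-centered start, with steps short enough to stay centered. Our start need be neither feasible nor centered, and a Physarum step cannot compute a centering direction. The sign-dependent widening and the potential~\eqref{potential} take the place of centering. An asymmetric treatment of signs, in the right-hand side of the Newton system, also appears in~\cite{AZ05}. Averaging electrical flows is familiar from~\cite{CKMST11}. Theorem~\ref{continuous} has an analogue for diagonal linear networks, where a small initialization selects a solution of nearly minimum $\ell_1$-norm and greater depth strengthens the effect exponentially~\cite{WGL20}.

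Our results concern the power of the Physarum model. They do not improve on interior point methods, whose iteration counts grow only with $\sqrt m$~\cite{Ren88}. As in~\cite{SV-LP,BBKKM19}, we count steps in exact arithmetic.

\section{The Minimum Energy Flow}\label{Flow}

For $x>0$, let $W=\diag(x_i/c_i)$ and $p=(AWA^T)^{-1}b$, and let $A_i$ be the $i$-th column of $A$. The optimality conditions give $q=WA^Tp$. We define the \emph{load} of edge $i$ and the \emph{energy} by
\[ u_i(x)=\frac{q_i}{x_i}=\frac{A_i^Tp}{c_i},\qquad E(x)=b^Tp=\sum_ic_ix_iu_i^2 . \]
Multiplying $x$ by a positive scalar does not change $q(x)$.

\begin{fact}[Lemma 3.3 in~\cite{BBKKM19}]\label{qbound}
$\norm{q(x)}_\infty\le M\norm b_1\le K/2$ for all $x>0$.
\end{fact}

\begin{fact}[\cite{CGST86}]\label{sensitivity}
Let $B$ be an integer matrix with $m$ columns whose subdeterminants have absolute value at most $\Delta$. If $Bf\le r$ and the system $Bz\le r'$ is solvable, then it has a solution with $\norm{z-f}_\infty\le m\Delta\norm{r-r'}_\infty$.
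\end{fact}

We apply Fact~\ref{sensitivity} to the matrix with rows $A$, $-A$, $-I$, and $c^T$, for which $\Delta\le M\norm c_1$. If $Af=b$ and $f\ge-\eta\one$ for some $\eta\ge0$, we obtain
\begin{equation}\label{hoffman}
\dist(f,F)\le K\eta,\qquad\text{and}\qquad \dist(f,X^*)\le K\eta\ \text{ if also } c^Tf\le\opt+\eta .
\end{equation}
Cramer's rule, applied to an optimal basis, shows that there is an optimal dual solution $y^*$ with
\begin{equation}\label{cramer}
\norm{A^Ty^*}_\infty\le M\norm c_1,\qquad\text{and that}\qquad 1/M\le\opt\le M\norm b_1\norm c_1 .
\end{equation}
The next lemma uses a standard determinant formula for weighted least squares; compare~\cite{BT90}.

\begin{lemma}\label{potentials}
$|A_i^Tp|\le M\,b^Tp$ for all $x>0$ and all $i$.
\end{lemma}
\begin{proof}
Let $L=AWA^T$ and $a\in\R^n$. By the Cauchy--Binet formula,
\[ \det L\cdot a^TL^{-1}a=\det(L+aa^T)-\det L=\sum_SW_S\det(A_S,a)^2, \]
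where $S$ ranges over the sets of $n-1$ columns and $W_S=\prod_{j\in S}W_{jj}$. Polarization gives
\[ \det L\cdot A_i^Tp=\sum_SW_S\det(A_S,A_i)\det(A_S,b). \]
We have $|\det(A_S,A_i)|\le M$. The integer $|\det(A_S,b)|$ is at most its square. So the right-hand side has absolute value at most $M\det L\cdot b^TL^{-1}b$.
\end{proof}

\section{The Continuous Dynamics}\label{Continuous}

\begin{proof}[Proof of Theorem~\ref{continuous}]
The right-hand side of~\eqref{dynamics} is smooth for $x>0$, so there is a unique maximal positive solution. By Fact~\ref{qbound}, it satisfies $x_i\le K$.

\emph{A dual solution.} The function $\phi(z)=2\kappa/\sqrt z+\ln(K/z)$ is positive on $(0,K]$, and $\phi'(x_i)=-1/(x_id_i)$. Hence $\frac d{dt}\phi(x_i)=1-u_i$. Put
\[ \lambda=\phi(\kappa^4)+t\ge\frac2\kappa,\qquad y=\frac1\lambda\int_0^tp,\qquad s=c-A^Ty . \]
Integration gives $s_i=c_i\phi(x_i)/\lambda>0$. Thus $y$ is dual feasible and $b^Ty\le\opt$. Integrating Lemma~\ref{potentials} gives $|A_i^Ty|\le M\,b^Ty\le M\,\opt$, and hence $s_i\le K^2$. So $\phi(x_i)\le K^2\lambda$, which keeps $x_i$ away from zero on bounded time intervals. The solution therefore exists on $[0,\infty)$. Moreover,
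\[ s^Tx=\frac1\lambda\sum_ic_ix_i\phi(x_i)\le\frac\kappa2\norm c_1\big(2\sqrt K+K\big)\le K^2\kappa . \]

\emph{A primal solution.} Let $z_i=x_i+2\kappa\sqrt{x_i}$. Then $\dot z=q-x$ and $\norm{z-x}_\infty\le2K\kappa$. Let $f$ solve $\dot f=q-f$ with $f(0)=q(x(0))$, so that $Af=b$ at all times. We have $\frac d{dt}(z-f)=-(z-f)+(z-x)$ and $\norm{z(0)-f(0)}_\infty\le2K$. It follows that
\[ \norm{x-f}_\infty\le\eta:=4K(e^{-t}+\kappa). \]
In particular, $f\ge-\eta\one$. Also
\[ c^Tf-\opt\le c^Tf-b^Ty=s^Tf\le K^2\kappa+mK^2\eta\le K^3\eta . \]
By~\eqref{hoffman}, $\dist(x,X^*)\le\eta+K^4\eta\le8K^5(e^{-t}+\kappa)$.
\end{proof}

In this proof, one function of $x_i$ accumulates the flow and another accumulates the reduced cost $1-u_i$. Euler steps would not preserve both relations. The discrete rule therefore stores two such sums explicitly.

\section{The Discrete Rule}\label{Rule}

The rule has two parameters, $0<\beta\le1$ and $T>0$. Edge $i$ stores numbers $\xi_i$ and $\sigma_i$, and there is a common clock $\tau$. Initially,
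\[ x=x^0,\qquad \xi=\xi^0:=x^0/\beta,\qquad\sigma=\one,\qquad\tau=0 . \]
We call $w_i=\beta\xi_i/\sigma_i$ the \emph{nominal capacity} of edge $i$, and we put
\[ \psi(u)=u+\tfrac14\big(|u-1|-1\big)=\max\big\{\tfrac34u,\ \tfrac54u-\tfrac12\big\}. \]
As long as $\tau<T$, the following \emph{round} is executed. A superscript $+$ marks values after the round.

\begin{enumerate}
\item Edge $i$ observes $q_i=q_i(x)$. It computes its load $u_i=q_i/x_i$ and its \emph{defect}
\[ v_i=\max\{0,\ \psi(u_i)-q_i/w_i\}. \]
\item It proposes $h_i=\sigma_i/\big(16(1+|u_i-1|)\big)$ if $v_i\le\frac12$, and $h_i=0$ otherwise. The step length is $h=\min\{T-\tau,h_1,\dots,h_m\}$.
\item The sums are updated:
\[ \xi_i^+=\xi_i+hq_i,\qquad\sigma_i^+=\sigma_i+h(1+\beta-u_i),\qquad\tau^+=\tau+h . \]
\item The new capacity $x_i^+$ is the point closest to $x_i$ in the interval
\[ J_i=\big\{z\in[\tfrac34w_i^+,\tfrac54w_i^+]\;\big|\;zu_i\ge w_i^+\psi(u_i)\big\}. \]
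\end{enumerate}
The output is the \emph{average flow} $f=(\xi-\xi^0)/T$. It is a convex combination of the observed flows, so $Af=b$. We call a round \emph{regular} if $h>0$ and \emph{corrective} if $h=0$. A corrective round changes only the capacities.

The interval in the last item is
\begin{equation}\label{interval}
J_i=\begin{cases}
\{\frac34w_i^+\}&\text{if }u_i<0,\\[2pt]
[\frac34w_i^+,\ \frac54w_i^+]&\text{if }0\le u_i\le1,\\[2pt]
[\frac34w_i^+(1+\frac23\cdot\frac{u_i-1}{u_i}),\ \frac54w_i^+]&\text{if }u_i>1.
\end{cases}
\end{equation}
We measure the movement of edge $i$ in a round by
\[ r_i=h\,(1+|u_i-1|)/\sigma_i\le1/16 . \]

\begin{lemma}\label{legal}
At all times, $\xi>0$, $\sigma>0$, and $\frac34w\le x\le\frac54w$. Every round is a Physarum step.
\end{lemma}
\begin{proof}
The invariants hold initially. Assume that they hold before a round, fix an edge, and omit its index. Since $q/\xi=\beta(x/w)u/\sigma$, we have
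\begin{equation}\label{small}
\Big|\frac{\xi^+}{\xi}-1\Big|\le\frac54\beta r,\qquad\Big|\frac{\sigma^+}{\sigma}-1\Big|\le r .
\end{equation}
So $\xi^+$ and $\sigma^+$ are positive, and $h/\sigma^+\le1/15$. By~\eqref{interval}, $J$ is a non-empty subset of $[\frac34w^+,\frac54w^+]$. This proves the invariants.

We show that $J$ meets the segment between $x$ and $q$. Then the point of $J$ closest to $x$ lies on this segment, as~\eqref{step} requires. For every real $\theta$,
\begin{equation}\label{identity}
\sigma^+(\theta w^+-x)=\sigma(\theta w-x)+h\beta(\theta-1)x+h(1+\theta\beta)(q-x).
\end{equation}
The first two terms on the right are non-positive for $\theta=\frac34$ and non-negative for $\theta=\frac54$. Hence there are $\omega,\omega'\in[0,\frac3{20}]$ with
\[ \tfrac34w^+\le x+\omega(q-x)\le\max\{x,q\},\qquad\tfrac54w^+\ge x+\omega'(q-x)\ge\min\{x,q\}. \]
This settles the case $0\le u\le1$. If $u<0$, then $q<0<\frac34w^+\le x$. If $u>1$, the right endpoint of $J$ is at least $x$, and the left endpoint is at most
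\[ x+\omega(q-x)+\tfrac23\,q\,\tfrac{u-1}u=x+(\omega+\tfrac23)(q-x)\le q . \qedhere\]
\end{proof}

For $\theta=1$ and $x_i=w_i$, identity~\eqref{identity} becomes $w_i^+=x_i+\frac{(1+\beta)h}{\sigma_i^+}(q_i-x_i)$. So the nominal capacity follows~\eqref{dynamics} with a reactivity proportional to $1/\sigma_i$. An edge that has long been underloaded reacts slowly.

\paragraph{Normalization.}
For the analysis, we multiply the $i$-th coordinate of all capacities and flows by $c_i/\opt$. By~\eqref{cramer}, these factors lie in $[1/K,K]$. The new program has matrix $A\,\diag(c)^{-1}$, right-hand side $b/\opt$, cost vector $\one$, and value $1$. The rule is not affected: $\xi$ and $w$ scale like $x$, and $u$, $v$, $\sigma$, and $h$ stay the same. The energy is divided by $\opt$.

Until the end of Section~\ref{Together} we work in this scale, and we keep the names $A$ and $b$. Section~\ref{Flow} yields
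\begin{gather}
f^Tu(x)=E(x)=\textstyle\sum_ix_iu_i^2\quad\text{whenever }Af=b,\label{tellegen}\\
\norm{u(x)}_\infty\le K^2E(x),\qquad\norm{q(x)}_\infty\le K^2.\label{norms}
\end{gather}
Further, the slack of $y^*$, divided coordinatewise by $c$, is a vector $s^*$ with
\begin{equation}\label{slack}
0\le s^*\le K\one,\qquad (s^*)^Tf=\one^Tf-1\quad\text{whenever }Af=b .
\end{equation}

\section{The Potential Function}\label{Potential}

Let $\Lambda=\ln(K+T+1/\min_ix_i^0)$. The normalization changes $\Lambda$ by at most a constant factor. In this section we prove the following bound.

\begin{theorem}[\textbf{Number of rounds}]\label{rounds}
The rule stops after $O(m\Lambda^2/\beta)$ rounds.
\end{theorem}

We first bound $\sigma$. With sums taken over the completed rounds, put
\[ \lambda=1+(1+\beta)\tau,\qquad g=1-\frac1\lambda\sum hE\le1 . \]
Then $\sigma=\lambda\one-\sum hu$, and~\eqref{tellegen} gives
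\begin{equation}\label{gap}
f^T\sigma/\lambda=\one^Tf-1+g\quad\text{whenever }Af=b .
\end{equation}
In other words, $\sigma/\lambda$ is the slack of a dual feasible solution of value $1-g$.

\begin{lemma}\label{sigma}
At all times, $g>0$ and $\norm\sigma_\infty\le2K^2\lambda$. In every round, $\lambda^+\le\frac98\lambda$.
\end{lemma}
\begin{proof}
Let $x^*\in X^*$. Then $\one^Tx^*=1$, and~\eqref{gap} shows $0<\min_i\sigma_i\le(x^*)^T\sigma=\lambda g\le\lambda$. So $\sum hE<\lambda$, and~\eqref{norms} gives $\sigma_i\le\lambda+K^2\sum hE\le2K^2\lambda$. Finally, $h\le\min_i\sigma_i/16\le\lambda/16$ and $\lambda^+\le\lambda+2h$.
\end{proof}

\begin{lemma}\label{regular}
In every round, $\Phi_i^+-\Phi_i\ge r_i/12$ for all $i$. There are $O(m\Lambda/\beta)$ regular rounds, and $\min_iw_i\ge e^{-O(\Lambda)}$ at all times.
\end{lemma}
\begin{proof}
In a corrective round, both sides of the inequality are zero. Consider a regular round and an edge $i$. Put $a_1=\xi_i^+/\xi_i-1$ and $a_2=\sigma_i^+/\sigma_i-1$. Since $v_i\le\frac12$,
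\[ \frac{a_1}\beta+a_2=\frac h{\sigma_i}\Big(\frac{q_i}{w_i}+1+\beta-u_i\Big)\ge\frac h{\sigma_i}\Big(\psi(u_i)-u_i+\frac12\Big)=\frac{r_i}4 . \]
We use $\ln(1+a)\ge a-a^2$ for $|a|\le\frac12$, together with~\eqref{small} and $r_i\le\frac1{16}$. This gives
\[ \Phi_i^+-\Phi_i\ge\frac{r_i}4-\frac{a_1^2}\beta-a_2^2\ge\frac{r_i}4-\frac{41}{16}r_i^2\ge\frac{r_i}{12}. \]

In a regular round that is not the last round, $r_i=1/16$ for some $i$. So $\sum_i\Phi_i$ grows by at least $1/192$. On the other hand, $\xi_i\le\xi_i^0+K^2T$ by~\eqref{norms}, and $\sigma_i\le2K^2(1+2T)$ by Lemma~\ref{sigma}. Hence each $\Phi_i$ grows by $O(\Lambda/\beta)$ in total. This bounds the number of regular rounds.

Since $\Phi_i$ never decreases, we have
\begin{equation}\label{product}
\xi_i\sigma_i^\beta\ge\xi_i^0 .
\end{equation}
Therefore $w_i\ge x_i^0\sigma_i^{-1-\beta}\ge x_i^0(2K^2\lambda)^{-2}\ge e^{-O(\Lambda)}$.
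\end{proof}

Correcting one edge changes the flow and may create defects on other edges. The next lemma shows that this process dies out quickly.

\begin{lemma}\label{corrective}
Every sequence of consecutive corrective rounds has length $O(\Lambda)$.
\end{lemma}
\begin{proof}
The vector $w$ is constant during the sequence. Let $\norm a_w^2=\sum_iw_ia_i^2$ and $w_{\min}=\min_iw_i$. Consider one corrective round, and let $q^+$, $u^+$, and $v^+$ belong to the new capacities $x^+$.

If $v_i=0$, then $x_i\in J_i$ and edge $i$ does not move. Otherwise it moves to the point with $x_i^+u_i=w_i\psi(u_i)$. In both cases $(x_i^+-x_i)u_i=w_iv_i$, and hence
\[ q_i^+-q_i=x_i^+(u_i^+-u_i)+w_iv_i . \]
By~\eqref{tellegen}, $(q^+-q)^T(u^+-u)=0$. Thus
\[ \tfrac34\norm{u^+-u}_w^2\le\sum_ix_i^+(u_i^+-u_i)^2=-\sum_iw_iv_i(u_i^+-u_i)\le\norm v_w\norm{u^+-u}_w . \]
For $\theta\in[\frac34,\frac54]$, the function $z\mapsto\psi(z)-\theta z$ has Lipschitz constant $\frac12$. For $\theta=x_i^+/w_i$, it is non-positive at $z=u_i$. So $v_i^+\le\frac12|u_i^+-u_i|$, and we obtain
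\[ \norm{v^+}_w\le\tfrac23\norm v_w . \]

The same function vanishes at $z=0$, so $v_i\le\frac12|u_i|$ always holds. Comparing the energy of $q$ with that of some $x^*\in X^*$ gives
\[ \norm v_w^2\le\frac{E}{3}\le\frac13\sum_i\frac{(x_i^*)^2}{x_i}\le\frac1{w_{\min}} . \]
A round is corrective only if some $v_i>\frac12$, and then $\norm v_w^2>w_{\min}/4$. If a corrective round follows $j$ consecutive ones, we therefore have $(4/9)^j>w_{\min}^2/4$. By Lemma~\ref{regular}, $j=O(\Lambda)$.
\end{proof}

Theorem~\ref{rounds} follows from Lemmas~\ref{regular} and~\ref{corrective}.

\section{The Cost of the Average Flow}\label{Cost}

Since $\xi>0$, the average flow satisfies $f\ge-\xi^0/T$. It remains to bound its cost. The influence of the starting point is measured by $R=2K^2\norm{\xi^0}_1$.

\begin{theorem}[\textbf{Cost}]\label{cost}
If $T\ge R$, then
\[ \one^Tf\le1+3\sqrt{R/T}\,\big(1+\ln(1+T)\big)+8\beta\min\{1,T\}. \]
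\end{theorem}
\begin{proof}
Put
\[ \Gamma=\sum h(\one^Tq-1),\qquad t=\tau+R,\qquad H=\Gamma+R+\beta tg , \]
where the sum is over the completed rounds. Initially $t=R$ and $H\le2R$. At the end, $T(\one^Tf-1)=\Gamma\le H$.

Apply~\eqref{gap} to all earlier flows and add up with the weights $h$. This gives $(\xi-\xi^0)^T\sigma/\lambda=\Gamma+\tau g$. By Lemma~\ref{sigma}, $(\xi^0)^T\sigma/\lambda\le R$. Hence
\begin{equation}\label{complementarity}
\xi^T\sigma/\lambda\le R+\Gamma+\tau g\le H+(1-\beta)tg .
\end{equation}

Now consider a round with flow $q$ and energy $E$. By~\eqref{gap} and the definition of $g$,
\[ \Gamma^+-\Gamma=h\Big(\frac{q^T\sigma}\lambda-g\Big),\qquad g^+-g=\frac h{\lambda^+}\big((1+\beta)(1-g)-E\big)\le\frac h{\lambda^+}(2-E). \]
We have $t^+g^+-tg=hg+t^+(g^+-g)$. With $\alpha=\beta t^+/\lambda^+$, it follows that
\begin{equation}\label{change}
H^+-H\le h\Big(\frac{q^T\sigma}\lambda-\alpha E-(1-\beta)g+2\alpha\Big).
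\end{equation}
The inequality of arithmetic and geometric means gives $q_i\sigma_i/\lambda\le\alpha q_i^2/x_i+x_i\sigma_i^2/(4\alpha\lambda^2)$. Lemma~\ref{legal} gives $x_i\sigma_i\le\frac54\beta\xi_i$. Using $\lambda^+\le\frac98\lambda$ and then~\eqref{complementarity}, we obtain
\[ \frac{q^T\sigma}\lambda-\alpha E\le\frac{5\lambda^+}{16\lambda t^+}\cdot\frac{\xi^T\sigma}\lambda\le\frac1{2t^+}\cdot\frac{\xi^T\sigma}\lambda\le\frac H{2t^+}+(1-\beta)g . \]
So~\eqref{change} yields $H^+\le(1+\frac h{2t^+})H+2\alpha h$. Since $1+\frac h{2t^+}\le(1-\frac h{t^+})^{-1/2}=\sqrt{t^+/t}$, the quantity $\max\{H,0\}/\sqrt t$ grows in this round by at most
\[ \frac{2\alpha h}{\sqrt{t^+}}=\frac{2\beta h\,(\tau^++R)}{\lambda^+\sqrt{t^+}}\le2\beta\min\{1,T\}\frac h{\sqrt{t^+}}+2\sqrt R\,\frac h{\lambda^+}. \]
Comparison with integrals shows $\sum h/\sqrt{t^+}\le2\sqrt{T+R}$ and $\sum h/\lambda^+\le\ln(1+T)$. At the end, $t=T+R\le2T$, and so
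\[ H\le2\sqrt{2RT}\,\big(1+\ln(1+T)\big)+8\beta T\min\{1,T\}. \]
Division by $T$ completes the proof.
\end{proof}

The last term of the bound can be made small in two ways. One can take $\beta$ small, which costs a factor $1/\beta$ in Theorem~\ref{rounds}. Or one can take $R\ll T\ll1$, which costs only logarithmic factors and requires a thin initial network.

\section{Putting it Together}\label{Together}

\begin{proof}[Proof of Theorem~\ref{anystart}]
Take $\beta=\epsilon/16$ and $T=(K_0/\epsilon)^C$ for a large absolute constant $C$. Then $R\le16K_0^5/\epsilon\le T$, and Theorem~\ref{cost} bounds the relative excess cost by $\epsilon/2+8\beta=\epsilon$. In the original scale, $f\ge-\frac{16K_0}{\epsilon T}\one$, so~\eqref{hoffman} gives $\dist(f,F)\le\epsilon/K$. Since $\Lambda=O(\log(K_0/\epsilon))$, the bound on the number of steps follows from Lemma~\ref{legal} and Theorem~\ref{rounds}.
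\end{proof}

For Theorem~\ref{main}, the capacities themselves must approach $X^*$. When the rule stops, they will still be tiny, but every edge knows its share $f_i$ of the average flow. It sets its target to $z_i=\max\{f_i,4x_i\}$, and the following \emph{final stage} is executed.
\begin{enumerate}
\item While there are edges with $x_i<z_i/4$ and $u_i(x)\ge2$, all such edges replace $x_i$ by $\min\{2x_i,z_i/4\}$.
\item In one last step, every edge with $q_i(x)>0$ replaces $x_i$ by $q_i(x)$.
\end{enumerate}
All these updates are Physarum steps, and they are not affected by the normalization.

\begin{lemma}\label{final}
Suppose that $\norm{z-x^*}_1\le\eta\le1/(8K^3)$ for some $x^*\in X^*$. Then the final stage ends in a point $x'$ with $\norm{x'-x^*}_1\le13\sqrt{K^3\eta}$.
\end{lemma}
\begin{proof}
Let $x$ be the capacity vector before the last step. Put $y=4x$, $q=q(y)=q(x)$, and $\bar u=u(y)=u(x)/4$. Then $y\le z$ and $\one^Ty\le2$. Moreover, $\bar u_i<\frac12$ whenever $y_i<z_i$. Let
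\[ Q=\sum_iy_i(\bar u_i-1)^2=E(y)-2\cdot\one^Tq+\one^Ty . \]
By~\eqref{tellegen} and~\eqref{slack},
\[ Q+(s^*)^Tq=E(y)-1-\one^Tq+\one^Ty=(x^*-y)^T(\bar u-\one). \]
Writing $x^*-y=(z-y)+(x^*-z)$, we see that the right-hand side is at most $-\frac12\norm{z-y}_1+\eta(1+\norm{\bar u}_\infty)$. Since $(s^*)^Tx^*=0$, we also have
\[ |(s^*)^Tq|\le\norm{\bar u}_\infty(s^*)^Ty\le\norm{\bar u}_\infty(s^*)^T(z-x^*)\le K\eta\norm{\bar u}_\infty . \]
By~\eqref{norms}, $\norm{\bar u}_\infty\le K^2E(y)\le K^2(2Q+4)$. With $\zeta=K^3\eta\le\frac18$, these estimates combine to
\[ Q+\tfrac12\norm{z-y}_1\le\eta+2\zeta(2Q+4)\le9\zeta+\tfrac12Q . \]
Thus $Q+\norm{z-y}_1\le18\zeta$. By the Cauchy--Schwarz inequality, $\norm{q-y}_1\le\sqrt{2Q}\le6\sqrt\zeta$.

If $q_i>0$, then $x_i'=q_i$. Otherwise $q_i\le0<x_i'<y_i$. In both cases $|x_i'-y_i|\le|q_i-y_i|$. Hence $\norm{x'-x^*}_1\le6\sqrt\zeta+18\zeta+\eta\le13\sqrt\zeta$.
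\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Run the rule with $\beta=1$ and $T=\delta^{2/3}$. The exponents written as $O(1)$ below are absolute constants that do not depend on $C$, and we take $C$ large compared with them.

After normalization, $\delta/K\le\xi_i^0\le K\delta$. So $R\le K^4\delta\le T$, and Theorem~\ref{cost} gives $\one^Tf\le1+K^{O(1)}\delta^{1/6}$. Also $f\ge-\xi^0/T\ge-K\delta^{1/3}\one$. Applying~\eqref{hoffman} in the original scale, we find $x^*\in X^*$ with
\[ \norm{f-x^*}_1\le K^{O(1)}\delta^{1/6}. \]
When the rule stops, $\xi_i\le K\delta+K^2T\le2K^2T$. By~\eqref{product}, $\xi_i\sigma_i\ge\delta/K$. Therefore
\[ x_i\le\frac54\cdot\frac{\xi_i^2}{\xi_i\sigma_i}\le5K^5\delta^{1/3}. \]
It follows that $\norm{z-x^*}_1\le\norm{f-x^*}_1+4\norm x_1\le K^{O(1)}\delta^{1/6}$. By Lemma~\ref{final}, the final stage ends within distance $K^{O(1)}\delta^{1/12}$ of $x^*$, in either scale. This is at most $\epsilon$ for large $C$.

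It remains to count the steps. We have $\Lambda=O(\log(K/\epsilon))$. The rule makes $O(m\Lambda^2)$ Physarum steps by Lemma~\ref{legal} and Theorem~\ref{rounds}. At the start of the final stage, $x_i\ge e^{-O(\Lambda)}$ by Lemma~\ref{regular}, and $z_i\le2$. So each edge moves $O(\Lambda)$ times in the final stage, which therefore has $O(m\Lambda)$ steps.
\end{proof}

\section{Lower Bounds: Two Simple Examples}\label{Examples}

We prove Theorem~\ref{lower}. Both examples have $c=\one$.

\paragraph{Two parallel edges.}
Take the single constraint $(N+1)x_1+Nx_2=N+1$. The optimum is $(1,0)$ and $\opt=1$. With $\rho=N/(N+1)$ and $S=x_1+\rho^2x_2$, the loads are $u_1=1/S$ and $u_2=\rho/S$.

\begin{proof}[Proof of part a)]
Every point with $x_1\le3x_2$ has distance at least $1/4$ from the optimum. A uniform step of size $h\le1$ multiplies $x_1/x_2$ by $(1-h+hu_1)/(1-h+hu_2)\le1+1/N$. So $x_1/x_2\le e$ during the first $N$ steps. In continuous time,
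\[ \frac d{dt}\ln\frac{x_1}{x_2}=\frac{u_2}N=\frac1N\Big(1+\frac d{dt}\ln x_2\Big). \]
Since $q_2\le2$, we have $x_2\le2$, and hence $\ln(x_1/x_2)\le(t+\ln(2/\delta))/N$.
\end{proof}

\begin{proof}[Proof of part c)]
Start at the feasible point $x^0=(\frac12,\frac1{2\rho})$, where $\rho\le S\le1$. As long as $S$ lies in this range, $\rho\le u_2\le1\le u_1$. A Physarum step then multiplies each capacity by a factor in $[u_2,u_1]$, so the next value of $S$ lies in $[u_2S,u_1S]=[\rho,1]$. By induction, $x_2^k$ and $q_2(x^k)$ are at least $\rho^k/2\ge1/6$ for all $k\le N$. Finally, a vector $f$ with $Af=b$ has cost $1+f_2/(N+1)$.
\end{proof}

\paragraph{An edge that must be first fast and then slow.}
Take the constraints
\[ Nx_1+Nx_2+x_4=2N,\qquad x_1+2x_2+Nx_3=0 . \]
The only feasible solution is $(0,0,0,2N)$. At $x^0=\one$, the flow uses edges 1 and 2 and sends a tiny amount backwards through edge 3. If $d_3$ is small, edge 3 does not shrink. If $d_3$ is large, edge 3 shrinks until its load is very negative, and then it forces tiny steps on all other edges.

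\begin{proof}[Proof of part b)]
Let $S=x_1+x_2$ and $Z=|x_1-1|+|x_2-1|+|S-2|$. We show by induction that $Z\le8k/\sqrt N\le\frac12$ after $k\le\sqrt N/16$ steps. Initially $Z=0$.

Assume that $Z\le\frac12$ in all iterates so far. The vector $(4,-2,0,0)$ satisfies both equations, so $E\le40$. Hence $|q_1|,|q_2|\le8$ and $|u_1|,|u_2|\le9$, and the second equation gives $|q_3|\le24/N$. The loads are
\[ u_1=Np_1+p_2,\qquad u_2=Np_1+2p_2,\qquad u_3=Np_2,\qquad u_4=p_1 . \]
Thus $|u_4|=|2u_1-u_2|/N<1$. So $x_4$ has never increased, and
\begin{equation}\label{stuck}
x_4\le1,\qquad|q_4|\le1 .
\end{equation}
In particular, $q_1+q_2=2-q_4/N>0$.

Next we show $p_2<0$. Otherwise $q_3\ge0$ and $q_1+2q_2\le0$. This implies $q_2<0<q_1$, and then $p_2=u_2-u_1<0$, a contradiction. So $u_3<0$, and $x_3$ has never increased.

Let $\gamma_i=h_kd_i\in[0,1]$ be the reactivities in the next step. We claim that
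\begin{equation}\label{dichotomy}
\gamma_i|p_2|\le N^{-1/2}\quad\text{for }i=1,2 .
\end{equation}
Since $x_3$ must stay positive, $\gamma_3N|p_2|<1$. This proves the claim if $d_i\le\sqrt Nd_3$. If $d_i>\sqrt Nd_3$, then $h_jd_3\le N^{-1/2}$ in every step $j$. Each step has then decreased $x_3$ by at most $2N^{-1/2}$. So $x_3\ge\frac12$ and $|p_2|=|q_3|/(Nx_3)\le48/N^2$, and the claim holds again.

We have $Su_1=q_1+q_2-x_2p_2$ and $Su_2=q_1+q_2+x_1p_2$. Hence $|u_i-2/S|\le|p_2|+1/N$ for $i=1,2$. With~\eqref{dichotomy}, this gives
\[ x_i^+-x_i=\gamma_ix_i(u_i-1)=\frac{\gamma_ix_i}S(2-S)+e_i,\qquad|e_i|\le2N^{-1/2}. \]
Let $\alpha=(\gamma_1x_1+\gamma_2x_2)/S\in[0,1]$. Apart from the errors $e_i$, the step increases $|x_1-1|+|x_2-1|$ by at most $\alpha|S-2|$ and decreases $|S-2|$ by exactly this amount. So $Z^+\le Z+8N^{-1/2}$, which completes the induction.

Thus~\eqref{stuck} holds for all $k\le\sqrt N/16$. The feasible solution has fourth coordinate $2N$, and part b) follows.
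\end{proof}

Two questions remain open. The law of Theorem~\ref{continuous} has no memory and needs no coordination, whereas the discrete rule uses two running sums per edge and a common step length. We do not know whether a discrete rule can be polynomial without them. We also do not know whether the factor $m$ in Theorem~\ref{main} can be reduced to $\sqrt m$.

\end{document}
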